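\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\bx}{\mathbf x}
\newcommand{\bk}{\mathbf k}
\newcommand{\be}{\mathbf e}
\newcommand{\ep}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Leb}{\operatorname{Leb}}

\title{Continuous-Time SGD without Replacement Converges to Local Minima\\ of Non-Convex Objectives at the Strongly Convex Rate}
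\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent without replacement (SGDo) can be modelled by a Young differential equation driven by an epoched Brownian motion. For learning rates decaying like $t^{-\beta}$, Perko proved that the solution converges almost surely at the rate $t^{-\beta}\sqrt{\log t}$ if the objective is strongly convex and smooth with a Hölder continuous Hessian. We show that for non-degenerate noise the same rate holds without any convexity. A locally Lipschitz gradient and a growth condition at infinity suffice, and nothing is assumed about the critical points. For $C^2$ objectives we further prove that the limit is a strict local minimum of the randomly tilted objective that represents the empirical risk. For exchangeable shuffling schemes this holds from every initial point. That includes single shuffle, where no new randomness arrives after the first epoch. Finally, Lipschitz continuity of the gradient cannot be weakened to Hölder continuity: for strongly convex objectives with $\alpha$-Hölder gradient, the optimal exponent is $\beta(1+\alpha)/2$.
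\end{abstract}

\section{Introduction}
Let $R:\R^d\times\mathcal Z\to[0,\infty)$ be a loss function, let $z(0),\dots,z(N-1)$ be an i.i.d.\ sample in $\mathcal Z$, and write $\cR=\E R_{z(0)}$ for the risk. Given learning rates $(\eta_n)$ and permutations $(\pi^j)_{j\in\N_0}$ of $\{0,\dots,N-1\}$, SGD without replacement (SGDo) is the recursion
\[
\chi_{n+1}=\chi_n-\eta_n\nabla R_{z(\pi^{\lfloor n/N\rfloor}(n\bmod N))}(\chi_n),\qquad n\in\N_0 .
\]
Every epoch visits the same data, so a continuous-time model should reuse its noise as well. For $\eta_n=hu_{nh}$, \citet{perko} proposes the equation
\begin{equation}\label{eq:main}
dY_t=-u_t\nabla\cR(Y_t)\,dt+u_t\sigma\,d\hat W_t,\qquad Y_0=y_0 .
\end{equation}
Here $\sigma\sigma^\top$ stands for $h$ times the gradient covariance. The driver $\hat W$ is an \emph{epoched Brownian motion} of period $T=Nh$: informally, its increments in later epochs are rearrangements of those on $[0,T]$.

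The main theorem of \citet{perko} concerns the schedules $u_t=(1+ct)^{-\beta}$ with $\beta\in(0,1)$. If $\cR$ is strongly convex, $\nabla\cR$ is Lipschitz and $\nabla^2\cR$ is Hölder continuous, it gives
\begin{equation}\label{eq:perko}
\big|Y_t-(\nabla\cR)^{-1}(v)\big|=O\big(t^{-\beta}\sqrt{\log t}\big)\quad\text{a.s.},\qquad v:=T^{-1}\sigma\hat W_T ,
\end{equation}
with a constant that grows linearly in the condition number. SGDo is mostly applied to non-convex problems, and there one expects two obstacles: flat critical points may slow the convergence down, and the limit may be a saddle point.

We show that neither occurs in \eqref{eq:main} when $\sigma$ is invertible. The equation minimizes the tilted objective $\cR-\ip v\cdot$, which plays the part of the empirical risk. Since $v$ has a density, all critical points of this function are almost surely non-degenerate.

Saddle points are more delicate. The classical arguments for escaping them from a fixed initial point need fresh noise at late times. Under single shuffle there is none, as the whole trajectory is determined at time $T$. We show instead that convergence to a saddle point with positive probability would force the influences of all epochs on an unstable direction to cancel exactly. A telescoping identity then rules out this cancellation.

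\subsection{Summary of Contributions}
\begin{itemize}
\item We prove the rate \eqref{eq:perko} for non-convex objectives with locally Lipschitz gradient and for every epoched Brownian motion (Theorem~\ref{thm:rate}). No Łojasiewicz inequality or other condition on the critical points is imposed, and the constant does not depend on the objective.
\item Convergence holds for all non-increasing $C^1$ schedules with $\int_0^\infty u_t\,dt=\infty$ and $u_t\sqrt{\log t}\to0$. Neither condition can be relaxed (Proposition~\ref{prop:sharp} and the remarks after it).
\item For $C^2$ objectives and exchangeable epochs, which include single shuffle and random reshuffling, the limit is a strict local minimum from \emph{every} initial point (Theorem~\ref{thm:min}). We also treat flip-flop schemes. For arbitrary epoched Brownian motions we obtain almost every initial point.
\item For strongly convex objectives whose gradient is only $\alpha$-Hölder, we determine the optimal exponent of convergence (Theorem~\ref{thm:holder}). It is strictly smaller than $\beta$ for every $\alpha<1$.
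\end{itemize}

\subsection{Related Work}
Diffusion models for SGD with fresh samples were developed by \citet{mandt} and \citet{litaie}. Equation \eqref{eq:main} and its drivers are due to \citet{perko}, and \citet[Chapter 7]{perkothesis} obtains these drivers as scaling limits of shuffled random walks.

For the discrete algorithm, \citet{gop} prove almost sure rates under strong convexity. \citet{li26} gives bounds in expectation for strongly convex objectives with Hölder continuous Hessian. Without convexity, \citet{lmq} prove convergence to a stationary point under a Kurdyka--Łojasiewicz inequality, at a rate that depends on its exponent.

Non-convergence to saddle points goes back to \citet{pemantle} and \citet{bd}, who need martingale noise that keeps exciting an unstable direction. \citet{lee} use a random initial point instead. For sampling without replacement, \citet{beneventano} proves a local escape result under a condition on the component Hessians at the saddle. The work closest to Theorem~\ref{thm:min} is that of \citet{qiu}. They show by a pathwise Lyapunov--Perron argument that random reshuffling avoids strict saddles, provided that the initial point has a density and the learning rates are square summable.

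Several of our tools are borrowed. That a generic linear tilt removes degenerate critical points is a classical consequence of Sard's theorem; \citet{ddj} use generic tilts to prove convergence of stochastic subgradient methods to local minima. In \eqref{eq:main} the tilt is already part of the model. Proposition~\ref{prop:conv} is an elementary case of the limit set theory in \citet{benaim}. The integral equations in Propositions~\ref{prop:rate} and~\ref{prop:adjoint} are those of the Lyapunov--Perron method \citep{coppel}. Slicing a Gaussian measure along countably many directions is the idea behind the absolute continuity criterion of \citet{bh}.

\section{Modified equations driven by epoched Brownian motions}
We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|\cdot\|$ for the spectral norm. Fix $T>0$ and $\sigma\in\R^{d\times d}$.

\begin{definition}[\citealp{perko}]
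Let $(B^j)_{j\in\N_0}$ be a jointly Gaussian family of standard $d$-dimensional Brownian bridges on $[0,1]$, and let $V$ be an independent standard Gaussian vector. Put $X_{j+s}=B^j_s$ for $j\in\N_0$ and $s\in[0,1]$. The process
\[
\hat W_t=\sqrt T\,X_{t/T}+\frac t{\sqrt T}\,V,\qquad t\ge0,
\]
is an \emph{epoched Brownian motion} (EBM) of period $T$.
\end{definition}

The shuffling scheme is encoded in the dependence between the bridges. Two classes will matter.
\begin{enumerate}[(a)]
\item We call $\hat W$ \emph{exchangeable} if the sequence $(B^j)$ is exchangeable. This is the symmetry of SGDo with i.i.d.\ permutations of any law. Examples are \emph{single shuffle}, where all $B^j$ coincide, and \emph{random reshuffling}, where they are independent.
\item We call $\hat W$ a \emph{flip-flop} EBM if $(B^{2j})$ is exchangeable and $B^{2j+1}_s=-B^{2j}_{1-s}$. Examples are \emph{flip-flop single shuffle} and \emph{flip-flop random reshuffling}, where the $B^{2j}$ coincide or are independent, respectively.
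\end{enumerate}

Throughout we set
\[
v=T^{-1}\sigma\hat W_T=T^{-1/2}\sigma V,\qquad w_t=\sqrt T\sigma X_{t/T},\qquad F=\cR-\ip v\cdot .
\]
Then $\sigma\hat W_t=tv+w_t$, and \eqref{eq:main} reads
\begin{equation}\label{eq:int}
Y_t=y_0-\int_0^tu_s\nabla F(Y_s)\,ds+\int_0^tu_s\,dw_s .
\end{equation}
A \emph{schedule} is a non-increasing $C^1$ function $u:[0,\infty)\to(0,\infty)$. For a schedule, the Young integral in \eqref{eq:int} equals $u_tw_t-\int_0^t\dot u_sw_s\,ds$. Let $U_t=\int_0^tu_s\,ds$. We call $u$ \emph{admissible} if
\[
U_t\to\infty\quad\text{and}\quad u_t\sqrt{\log t}\to0,\qquad t\to\infty ,
\]
and we say that $u$ has \emph{index} $\theta\in[0,\infty)$ if $-\dot u_t/u_t^2\to\theta$. For $c>0$ and $\beta\in(0,1]$ the schedule $(1+ct)^{-\beta}$ is admissible. Its index is $0$ if $\beta<1$ and $c$ if $\beta=1$. The schedule $1/\log(2+t)$ is admissible with index $0$.

\section{Main results}
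We call $\cR\in C^1(\R^d)$ \emph{confining} if $\cR(x)/|x|\to\infty$ and $|\nabla\cR(x)|\to\infty$ as $|x|\to\infty$, and if for some $\delta>0$
\[
|\nabla\cR(x+r)-\nabla\cR(x)|\le\tfrac12|\nabla\cR(x)|\qquad\text{whenever $|r|\le\delta$ and $|x|$ is large enough.}
\]
This places no restriction on $\cR$ in any bounded set. It holds if $\nabla\cR$ is Lipschitz and $\ip{\nabla\cR(x)}x/|x|\to\infty$, in particular for all smooth strongly convex objectives. It also holds for polynomials of degree at least two with positive definite leading form.

\begin{theorem}\label{thm:rate}
Let $\cR\in C^1(\R^d)$ have a locally Lipschitz gradient, let $\sigma$ be invertible, let $u$ be admissible and let $\hat W$ be any EBM. Almost surely, the maximal solution $Y$ of \eqref{eq:main} has the following properties for all $y_0\in\R^d$.
\begin{enumerate}[(a)]
\item If $\cR$ is confining, then $Y$ is bounded.
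\item If $Y$ is bounded, then it is global and converges to a point $Y_\infty$ with $\nabla\cR(Y_\infty)=v$. The Hessian $\nabla^2\cR(Y_\infty)$ exists and is invertible.
\item If in addition $u$ has index $\theta$ and $\nabla^2\cR(Y_\infty)$ has no eigenvalue in $(0,\theta]$, then
\begin{equation}\label{eq:rate}
\limsup_{t\to\infty}\frac{|Y_t-Y_\infty|}{u_t\sqrt{\log t}}\le\sqrt{2T}\,|\sigma| .
\end{equation}
If moreover $X$ is bounded, as for single shuffle, then $|Y_t-Y_\infty|=O(u_t)$.
\end{enumerate}
If $\cR\in C^2$ and $\nabla^2\cR$ is everywhere invertible, the same holds for every $\sigma$.
\end{theorem}

The eigenvalue condition is empty for $\theta=0$. Thus for $u_t=(1+ct)^{-\beta}$ with $\beta\in(0,1)$, every confining objective with locally Lipschitz gradient satisfies
\[
|Y_t-Y_\infty|\le\sqrt{2T}\,|\sigma|\,c^{-\beta}\frac{\sqrt{\log t}}{t^\beta}+o\Big(\frac{\sqrt{\log t}}{t^{\beta}}\Big),\qquad t\to\infty,\quad\text{a.s.}
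\]

Next we identify the limit. Call an initial point $y_0$ \emph{safe} if, almost surely on the event that $Y$ is bounded, $\nabla^2\cR(Y_\infty)$ is positive definite. In that case $Y_\infty$ is a strict local minimum of $F$.

\begin{theorem}\label{thm:min}
Let $\cR\in C^2(\R^d)$, let $\sigma$ be invertible and let $u$ be admissible.
\begin{enumerate}[(a)]
\item If $\hat W$ is exchangeable, then every $y_0\in\R^d$ is safe.
\item If $\hat W$ is a flip-flop EBM and $u$ has an index, then $y_0$ is safe whenever $-\dot u_0/u_0^2$ is not an eigenvalue of $\nabla^2\cR(y_0)$. For flip-flop random reshuffling and index $0$, every $y_0$ is safe.
\item For any EBM, Lebesgue almost every $y_0$ is safe.
\end{enumerate}
\end{theorem}

As an example, take robust regression with the Cauchy loss and weight decay,
\[
\cR(x)=\E\log\big(1+(\ip x{\mathbf a}-\mathbf b)^2\big)+\tfrac\lambda2|x|^2,\qquad \E|\mathbf a|^2+\E\mathbf b^2<\infty,\quad\lambda>0 .
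\]
This objective is $C^2$ and confining, and in general it is not convex. Let $T=Nh$ and $\sigma=\sqrt{h\Sigma}$ with $\Sigma$ positive definite, so that $v\sim\mathcal N(0,\Sigma/N)$. Let $u$ be admissible with index $0$. Under single shuffle or random reshuffling, and from any initial point, $Y$ converges almost surely to a strict local minimum of $F$. The error is at most $(1+o(1))\,hu_t\sqrt{2N\operatorname{tr}(\Sigma)\log t}$, however small $\lambda$ is.

Although convexity can be dropped, the Lipschitz continuity of the gradient cannot.

\begin{theorem}\label{thm:holder}
Let $\alpha,\beta\in(0,1)$, $c>0$ and $u_t=(1+ct)^{-\beta}$.
\begin{enumerate}[(a)]
\item Let $\cR$ be strongly convex with locally $\alpha$-Hölder gradient. For every $\sigma$ and every EBM, \eqref{eq:main} has a unique global solution, and
\[
|Y_t-(\nabla\cR)^{-1}(v)|=O\big((u_t\sqrt{\log t})^{(1+\alpha)/2}\big)\quad\text{a.s.}
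\]
\item There is such an objective on $\R^2$ for which the following holds under single shuffle with $T=1$ and $\sigma=1_{2\times2}$. With positive probability,
\[
\limsup_{t\to\infty}u_t^{-\gamma}\,|Y_t-(\nabla\cR)^{-1}(v)|=\infty\qquad\text{for all }\gamma>\tfrac{1+\alpha}2\text{ and all }y_0 .
\]
\end{enumerate}
\end{theorem}

The condition on the schedule and the order of the rate are also optimal.

\begin{proposition}\label{prop:sharp}
Consider random reshuffling, with $\nabla\cR$ locally Lipschitz and $\sigma$ invertible.
\begin{enumerate}[(a)]
\item If $u$ is any schedule and $Y$ converges with positive probability, then $u_t\sqrt{\log t}\to0$.
\item Almost surely, whenever Theorem~\ref{thm:rate}(c) applies, the left side of \eqref{eq:rate} is at least $\sqrt{T/8}\,\|\sigma\|$.
\end{enumerate}
\end{proposition}

Simple examples explain the remaining hypotheses. For $\cR(x)=\frac\lambda2|x|^2$, two solutions differ by $e^{-\lambda U_t}$ times the difference of their initial points. Hence Theorem~\ref{thm:rate}(b) needs $U_t\to\infty$, and \eqref{eq:rate} fails for $u_t=(1+ct)^{-1}$ if $\lambda<c$. For $\cR(x)=x_1^2+x_2^{2n}$ with $n\geq2$ and the singular matrix $\sigma=\operatorname{diag}(1,0)$, a non-zero second coordinate decays only like $U_t^{-1/(2n-2)}$.

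\paragraph{Comparison with existing results}
By its last sentence, Theorem~\ref{thm:rate} covers all objectives, schedules and drivers in the main theorem of \citet{perko}. For a $\lambda$-strongly convex and $L$-smooth objective, the bound stated there for the left side of \eqref{eq:rate} is $T^{1/2-\beta}|\sigma|(4.7L/\lambda+1.2)$. The power of $T$ should read $T^{1/2}$: the rescaled process in that proof has to be evaluated at time $t/T$, which cancels the factor $T^{-\beta}$. Proposition~\ref{prop:sharp}(b) confirms that no smaller power holds for large $T$. After this correction, \eqref{eq:rate} replaces $4.7L/\lambda+1.2$ by $\sqrt2$. We have not tried to optimize this constant, since our aim is to remove the assumptions on $\cR$.

In contrast to the rates of \citet{lmq}, our rate does not depend on a Łojasiewicz exponent. Theorem~\ref{thm:min}(c) is a continuous-time counterpart of the result of \citet{qiu}, without square summability. Parts (a) and (b) are of a different kind, since they need neither a random initial point nor fresh noise.

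Those two papers treat the discrete algorithm, whereas our theorems, like that of \citet{perko}, concern the model \eqref{eq:main}. We do not know whether Theorem~\ref{thm:min}(a) extends to every EBM.

\section{Properties of epoched Brownian motions}

\begin{lemma}\label{lem:growth}
Almost surely, for all $a\in\R^d$,
\[
\limsup_{t\to\infty}\frac{|\ip a{w_t}|}{\sqrt{\log t}}\le\sqrt{T/2}\,|\sigma^\top a| .
\]
\end{lemma}
\begin{proof}
For a unit vector $\be$, the process $\ip\be{B^j}$ is a real Brownian bridge, so $\P(\sup_s|\ip\be{B^j_s}|>x)\le2e^{-2x^2}$. Taking $x^2=\frac{1+\ep}2\log j$, the Borel--Cantelli lemma gives $\limsup_t|\ip\be{X_t}|/\sqrt{\log t}\le1/\sqrt2$ almost surely. Apply this to a countable dense set of unit vectors that contains a basis. Then $|X_t|=O(\sqrt{\log t})$, so the bound extends to all unit vectors. Finally, $\ip a{w_t}=\sqrt T\ip{\sigma^\top a}{X_{t/T}}$.
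\end{proof}

Each epoch
\[
W^j_s:=\hat W_{jT+s}-\hat W_{jT}=\sqrt TB^j_{s/T}+sV/\sqrt T,\qquad s\in[0,T],
\]
is a standard Brownian motion. Let $I_j(\phi)=\int_0^T\ip{\phi(s)}{dW^j_s}$ be the Wiener integral of $\phi\in L^2([0,T],\R^d)$. We call a deterministic function $f:[0,\infty)\to\R^d$ \emph{summable} if it is continuous and $\sum_j\sup_{[jT,(j+1)T]}|f|<\infty$. For such $f$ the series
\[
I(f)=\sum_{j\ge0}I_j\big(f(jT+\cdot)\big)
\]
converges absolutely in $L^2(\P)$. Because the epochs are dependent, $I(f)$ may vanish for non-zero $f$. The next lemma limits this cancellation.

\begin{lemma}\label{lem:cancel}
Let $f$ be summable with $I(f)=0$ almost surely.
\begin{enumerate}[(a)]
\item If $\hat W$ is exchangeable, then $f(0)=0$.
\item If $\hat W$ is a flip-flop EBM, $f\in C^1$ and $\dot f$ is summable, then $\dot f(0)=0$. For flip-flop random reshuffling, $\dot f(2jT)=0$ for all $j\in\N_0$.
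\end{enumerate}
\end{lemma}
\begin{proof}
(a) The sequence $(W^j)$ is exchangeable. Hence the bounded bilinear form $Q(\phi,\psi)=\E[I_j(\phi)I_i(\psi)]$ is the same for all $i\ne j$. Put $\phi^j=f(jT+\cdot)$ and $\phi=\sum_j\phi^j$. Multiplying $\sum_jI_j(\phi^j)=0$ by $I_i(\psi)$ and taking expectations gives
\[
\ip{\phi^i}\psi_{L^2}+Q(\phi-\phi^i,\psi)=0\qquad\text{for all $i$ and $\psi$.}
\]
Letting $i\to\infty$ yields $Q(\phi,\psi)=0$. Therefore
\begin{equation}\label{eq:Q}
\ip{\phi^i}\psi_{L^2}=Q(\phi^i,\psi)\qquad\text{for all $i$ and $\psi$.}
\end{equation}
Summing over $i$ gives $\ip\phi\psi_{L^2}=Q(\phi,\psi)=0$. Since $\phi$ is continuous, it vanishes on all of $[0,T]$. Hence
\[
0=\phi(0)-\phi(T)=\sum_{j\ge0}\big(f(jT)-f((j+1)T)\big)=f(0).
\]

(b) Here $W^{2j+1}_s=W^{2j}_T-W^{2j}_{T-s}$. Thus $I(f)=\sum_jI_{2j}(\phi^j)$, where now
\[
\phi^j(s)=f(2jT+s)+f((2j+2)T-s).
\]
The argument in (a), applied to the exchangeable sequence $(W^{2j})$, gives \eqref{eq:Q} and $\sum_j\phi^j=0$. We have $\dot\phi^j(0)=\dot f(2jT)-\dot f((2j+2)T)$, so termwise differentiation at $0$ gives $\dot f(0)=0$.

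If the $B^{2j}$ are independent, then $Q(\phi,\psi)=T^{-1}\ip{\int_0^T\phi}{\int_0^T\psi}$, and \eqref{eq:Q} says that each $\phi^i$ is constant. So $\dot f(2jT)$ does not depend on $j$. As it tends to $0$, it vanishes.
\end{proof}

To verify the hypothesis $I(f)=0$ we use countably many test directions. Let $\cG$ consist of the coordinates of $\hat W_r$ for rational $r>0$, each normalized to variance one. For $G\in\cG$ put $h^G_t=\E[G\hat W_t]$.

\begin{lemma}\label{lem:CM}
Each $h^G$ is locally absolutely continuous, and the process $\hat W-Gh^G$ is independent of $G$. If $f$ is summable and $\int_0^\infty\ip{f(t)}{\dot h^G_t}\,dt=0$ for all $G\in\cG$, then $I(f)=0$ almost surely.
\end{lemma}
\begin{proof}
The variable $G$ and the process $\hat W-Gh^G$ are jointly Gaussian and uncorrelated, hence independent. The functional $\phi\mapsto\E[GI_j(\phi)]$ has norm at most one, so it is represented by a function in the unit ball of $L^2([0,T],\R^d)$. Testing with indicator functions shows that this function is the derivative of $h^G(jT+\cdot)$. Consequently $\E[GI(f)]=\int_0^\infty\ip f{\dot h^G}\,dt$, and the integral converges absolutely. Since $I(f)$ lies in the closed linear span of $\cG$, it vanishes if it is orthogonal to $\cG$.
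\end{proof}

\section{Gradient flows driven by epoched noise}
This section is deterministic. We fix an admissible schedule $u$ and a vector $v\in\R^d$. We let $\ell$ be either the function $\ell_t=\sqrt{\log(2+t)}$ or the constant $1$, and put $\rho=u\ell$. The path $w$ is any continuous function with $w_0=0$ and $|w_t|\le C\ell_t$.

If $u$ has index $\theta$, then $1/u_t=O(t)$. Since $\dot\ell_t/\ell_t=o(1/t)$, we then have
\begin{equation}\label{eq:rho}
\dot\ell_t=o(\rho_t),\qquad \frac{\dot\rho_t}{u_t\rho_t}\to-\theta,\qquad t\to\infty .
\end{equation}
We often use the time variable $\tau=U_t$, and a prime denotes $d/d\tau$.

\subsection{Existence, uniqueness and boundedness}
We remove the noise by the standard device of subtracting an Ornstein--Uhlenbeck path. Let
\[
\xi_t=\int_0^te^{U_s-U_t}u_s\,dw_s=u_tw_t-\int_0^te^{U_s-U_t}(u_s^2+\dot u_s)w_s\,ds ,
\]
so that $d\xi_t=-u_t\xi_t\,dt+u_t\,dw_t$. Define the linear map $\Gamma$ by $(\Gamma w)(U_t)=\xi_t$. Let $C_0$ be the space of continuous functions $[0,\infty)\to\R^d$ vanishing at $0$ and at $\infty$, with the supremum norm.

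\begin{lemma}\label{lem:OU}
We have $\Gamma w\in C_0$. If $u$ has index $0$, then $|\xi_t|=O(\rho_t)$.
\end{lemma}
\begin{proof}
Using $|\dot u|\ell=u\dot\ell-\dot\rho$ and integrating by parts,
\[
\frac{|\xi_t|}C\le\rho_t+\int_0^te^{U_s-U_t}(u_s\rho_s+u_s\dot\ell_s-\dot\rho_s)\,ds
=e^{-U_t}\rho_0+\int_0^te^{U_s-U_t}u_s(2\rho_s+\dot\ell_s)\,ds .
\]
The right side tends to $0$, because $U_t\to\infty$ and $2\rho_s+\dot\ell_s\to0$. For index $0$, \eqref{eq:rho} gives $\frac d{dt}(e^{U_t}\rho_t)\sim e^{U_t}u_t\rho_t$. By l'Hôpital's rule the right side is then asymptotic to $2\rho_t$.
\end{proof}

With $\zeta=\Gamma w$, the substitution $Y_t=z(U_t)+\zeta(U_t)$ turns \eqref{eq:int} into the ordinary differential equation
\begin{equation}\label{eq:ode}
z'=-\nabla\cR(z+\zeta)+v+\zeta,\qquad z(0)=y_0 .
\end{equation}
For the rest of this section, $\nabla\cR$ is locally Lipschitz. Then \eqref{eq:ode} has a unique maximal solution, which is global if it is bounded. On compact subintervals of its domain, it depends continuously on $(y_0,v,\zeta)$.

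\begin{proposition}\label{prop:bounded}
If $\cR$ is confining, then $Y$ is global and bounded.
\end{proposition}
\begin{proof}
The sublevel sets of $F$ are bounded. For $|r|,|\tilde r|\le\delta$ and large $|x|$,
\[
\ip{\nabla F(x)}{\nabla F(x+r)-\tilde r}\ge|\nabla F(x)|\big(\tfrac12|\nabla\cR(x)|-|v|-\delta\big)\ge0 .
\]
Choose $M$ such that this applies whenever $F(x)>M$. Suppose that from time $t_0$ on, a $C^1$ path $x$ satisfies
\begin{equation}\label{eq:pert}
\dot x_t=-a_t\big(\nabla F(x_t+r_t)-\tilde r_t\big),\qquad a_t>0,\quad|r_t|,|\tilde r_t|\le\delta .
\end{equation}
Then $F(x_t)\le\max(M,F(x_{t_0}))$, so $x$ is bounded.

If $Y$ had a finite lifetime $t_*$, we could choose $t_0<t_*$ such that $r_t=\int_{t_0}^tu_s\,dw_s$ satisfies $|r_t|\le\delta$ on $[t_0,t_*]$. Then $Y-r$ would solve \eqref{eq:pert} and be bounded, a contradiction. So $Y$ is global. By Lemma~\ref{lem:OU}, $|\zeta|\le\delta$ from some time on, and from then on \eqref{eq:ode} has the form \eqref{eq:pert}. Hence $z$ and $Y$ are bounded.
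\end{proof}

\subsection{Convergence results}
We call $v$ a \emph{regular value} if, at every $y$ with $\nabla\cR(y)=v$, the map $\nabla\cR$ is differentiable with invertible derivative $\nabla^2\cR(y)$. As a second Fréchet derivative, this matrix is symmetric.

\begin{proposition}\label{prop:conv}
If $v$ is a regular value and $Y$ is bounded, then $Y$ converges to a critical point of $F$.
\end{proposition}
\begin{proof}
The path $z$ stays in a closed ball $D$. The critical points of $F$ are isolated and form a closed set, so only finitely many lie in $D$. Since $\zeta\to0$, we have $z'=-\nabla F(z)+o(1)$ and
\begin{equation}\label{eq:descent}
F(z)'=-|\nabla F(z)|^2+o(1),\qquad\tau\to\infty .
\end{equation}
Suppose that $\liminf F(z)<\limsup F(z)$. Choose a level $a$ strictly between them that is not the value of $F$ at a critical point in $D$. Then $|\nabla F|$ is bounded away from zero on $D\cap\{F=a\}$. By \eqref{eq:descent}, $F(z)$ cannot reach $a$ from below at large times, a contradiction. So $F(z)$ converges.

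Suppose next that $z(\tau_n)\to x$ for some $\tau_n\to\infty$, with $\nabla F(x)\ne0$. Since $z$ is Lipschitz, \eqref{eq:descent} yields $s,\ep>0$ with $F(z(\tau_n+s))\le F(z(\tau_n))-\ep$ for all large $n$. This contradicts the convergence of $F(z)$. The limit set of $z$ is therefore a connected subset of a finite set, and so it is a single critical point.
\end{proof}

The next estimate uses differentiability of $\nabla F$ at the limit only, and it allows the limit to be a saddle point.

\begin{proposition}\label{prop:rate}
Let $u$ have index $\theta$. Suppose that $Y_t\to y$, that $\nabla F(y)=0$, and that $\kappa=\nabla^2\cR(y)$ exists and has no eigenvalue in $[0,\theta]$. If $\be_1,\dots,\be_d$ is an orthonormal eigenbasis of $\kappa$, then
\[
\limsup_{t\to\infty}\frac{|\ip{\be_i}{Y_t-y}|}{\rho_t}\le2\limsup_{t\to\infty}\frac{|\ip{\be_i}{w_t}|}{\ell_t},\qquad i=1,\dots,d .
\]
\end{proposition}
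\begin{proof}
Put $g=w/\ell$ and $q=(Y-y-uw)/\rho$. Then $g$ is bounded and $(Y-y)/\rho=q+g$. By \eqref{eq:int}, $q$ is $C^1$ with
\[
\frac{\dot q}u=-\frac{\nabla F(Y)}\rho-\frac{\dot u}{u^2}\,g-\frac{\dot\rho}{u\rho}\,q .
\]
We have $\nabla F(Y)=\kappa(Y-y)+o(|Y-y|)$. Regard $q$, $g$ and $\rho$ as functions of $\tau$. By \eqref{eq:rho},
\[
q'=-(\kappa-\theta1_{d\times d})(q+g)+r,\qquad |r|=o(1+|q|),\quad\tau\to\infty .
\]
Let $a_i$ be the eigenvalue of $\kappa-\theta1_{d\times d}$ belonging to $\be_i$. Each $a_i$ is either positive or less than $-\theta$. So we can choose $b>\theta$ and $\mu>0$ such that each $a_i$ satisfies $a_i\ge\mu$ or $a_i\le-b-\mu$.

Since $(\log\rho)'\to-\theta$ and $Y$ is bounded, $|q(\tau)|=O(e^{b\tau})$. Choose $\tau_0$ such that $|r|\le\frac\mu{2d}(1+|q|)$ on $[\tau_0,\infty)$. In the coordinates of the eigenbasis, variation of constants gives, for $\tau\ge\tau_0$,
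\begin{equation}\label{eq:voc}
q_i(\tau)=\begin{cases}
\displaystyle e^{-a_i(\tau-\tau_0)}q_i(\tau_0)+\int_{\tau_0}^\tau e^{-a_i(\tau-s)}\big(r_i(s)-a_ig_i(s)\big)\,ds,&a_i>0,\\[3mm]
\displaystyle-\int_\tau^\infty e^{a_i(s-\tau)}\big(r_i(s)-a_ig_i(s)\big)\,ds,&a_i<0 .
\end{cases}
\end{equation}
In the second case the boundary term at infinity vanishes because $a_i+b<0$.

For $\eta>0$ the quantity
\[
M_\eta=\sup_{\tau\ge\tau_0}\frac{1+|q(\tau)|}{1+\eta e^{b\tau}}
\]
is finite. The integral of either kernel in \eqref{eq:voc} against $1+\eta e^{bs}$ is at most $(1+\eta e^{b\tau})/\mu$. Hence
\[
|q_i(\tau)|\le|q(\tau_0)|+\sup|g|+\frac{M_\eta}{2d}(1+\eta e^{b\tau}).
\]
Summing over $i$ gives $M_\eta\le1+d(|q(\tau_0)|+\sup|g|)+M_\eta/2$. So $M_\eta$ is bounded uniformly in $\eta$, and letting $\eta\downarrow0$ shows that $q$ is bounded. Therefore $r\to0$, and \eqref{eq:voc} gives $\limsup|q_i|\le\limsup|g_i|$. The claim follows from $(Y-y)/\rho=q+g$.
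\end{proof}

\subsection{Solutions trapped at a saddle point}
Now let $\cR\in C^2$. We view the data $\bx=(y_0,v,\zeta)$ of \eqref{eq:ode} as a point of the separable Banach space $E=\R^d\times\R^d\times C_0$. Write $z^\bx$ for the solution and $y^\bx=z^\bx+\zeta$.

A \emph{trap} consists of a closed ball $D$ with rational centre and radius, a number $m\in\N$, and an invertible symmetric rational matrix $\kappa$ with at least one negative eigenvalue, such that
\[
\|\nabla^2\cR(x)-\kappa\|\le\mu/8\quad\text{for all }x\in D,\qquad\text{where }\mu=\|\kappa^{-1}\|^{-1}.
\]
Its \emph{trapped set} is
\[
S=\big\{\bx\in E:\ y^\bx\text{ is global},\ |y^\bx(\tau)|\le m\text{ for }\tau\ge0,\ y^\bx(\tau)\in D\text{ for }\tau\ge m\big\}.
\]
There are countably many traps, and each $S$ is closed by continuous dependence. If $y^\bx$ converges to a point where $\nabla^2\cR$ is invertible but not positive definite, then $\bx$ belongs to some trapped set, by continuity of $\nabla^2\cR$.

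For a direction $\bk\in E$ let
\[
S^\bk=\{\bx\in S:\ \bx+s\bk\notin S\text{ for all sufficiently small }s\ne0\}.
\]
This is a Borel set, because $\{\bx:\bx+s\bk\in S\text{ for some $s$ with }1/j\le|s|\le1/i\}$ is closed for all $i,j\in\N$. A subset of $\R$ has at most countably many isolated points. Hence
\begin{equation}\label{eq:countable}
\{s\in\R:\ \bx+s\bk\in S^\bk\}\quad\text{is at most countable for every }\bx\in E .
\end{equation}
The directions in which a point of $S$ is not isolated all satisfy one linear constraint.

\begin{proposition}\label{prop:adjoint}
Let $\bx\in S$ and $H=\nabla^2\cR(y^\bx)$. There is a nowhere vanishing solution $p:[0,\infty)\to\R^d$ of $p'=Hp$, with $|p(\tau)|=O(e^{-\mu\tau/2})$, such that
\begin{equation}\label{eq:constraint}
\ip{p(0)}{\tilde y}+\int_0^\infty\ip p{\tilde v+\tilde\zeta-H\tilde\zeta}\,d\tau=0
\end{equation}
for every $\bk=(\tilde y,\tilde v,\tilde\zeta)\in E$ with $\bx\notin S^\bk$.
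\end{proposition}
\begin{proof}
Let $\cH$ be the set of continuous functions $A$ from $[0,\infty)$ to the symmetric matrices such that $\|A\|\le\sup_{|x|\le m}\|\nabla^2\cR(x)\|$ everywhere and $\|A-\kappa\|\le\mu/8$ on $[m,\infty)$. Let $P$ be the orthogonal projection onto the sum of the negative eigenspaces of $\kappa$, and fix a unit vector $\be$ in its range. For $A\in\cH$ consider, on $[m,\infty)$, the equation
\begin{equation}\label{eq:LP}
\begin{aligned}
p(\tau)=e^{\kappa(\tau-m)}\be&+\int_m^\tau e^{\kappa(\tau-s)}P(A(s)-\kappa)p(s)\,ds\\
&-\int_\tau^\infty e^{\kappa(\tau-s)}(1-P)(A(s)-\kappa)p(s)\,ds .
\end{aligned}
\end{equation}
Work in the space of continuous functions with norm $\sup_{\tau\ge m}e^{\mu(\tau-m)/2}|p(\tau)|$. The first term has norm at most $1$, and the integral operator has norm at most $\frac\mu8(\frac2\mu+\frac2{3\mu})=\frac13$. So \eqref{eq:LP} has a unique solution $p_A$ in this space, of norm at most $3/2$.

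Differentiation shows that $p_A'=Ap_A$, and we extend $p_A$ to $[0,m]$ by this linear equation. Then $|p_A(\tau)|\le Ce^{-\mu\tau/2}$ with $C$ independent of $A$. Since $Pp_A(m)=\be\ne0$, the solution $p_A$ vanishes nowhere.

If $A_n\to A$ locally uniformly in $\cH$, then $p_{A_n}\to p_A$ locally uniformly. Indeed, the $p_{A_n}$ are uniformly bounded and uniformly Lipschitz. By dominated convergence, every subsequential limit solves $p'=Ap$ and \eqref{eq:LP}, so it equals $p_A$.

We take $p=p_H$, which does not depend on $\bk$. If $\bx\notin S^\bk$, there are non-zero $s_n\to0$ with $\bx_n=\bx+s_n\bk\in S$. Put
\[
A_n=\int_0^1\nabla^2\cR\big(y^\bx+r(y^{\bx_n}-y^\bx)\big)\,dr,\qquad\Delta_n=\frac{z^{\bx_n}-z^\bx}{s_n}.
\]
Balls are convex, so $A_n\in\cH$. By continuous dependence, $A_n\to H$ locally uniformly. Equation \eqref{eq:ode} gives $\Delta_n(0)=\tilde y$ and $\Delta_n'=-A_n(\Delta_n+\tilde\zeta)+\tilde v+\tilde\zeta$. As $A_n$ is symmetric,
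\[
\ip{p_{A_n}}{\Delta_n}'=\ip{p_{A_n}}{\tilde v+\tilde\zeta-A_n\tilde\zeta}.
\]
For fixed $n$ the function $\Delta_n$ is bounded, so $\ip{p_{A_n}}{\Delta_n}$ vanishes at infinity. Integrating over $[0,\infty)$ gives \eqref{eq:constraint} with $(p_{A_n},A_n)$ in place of $(p,H)$. Now let $n\to\infty$ and use dominated convergence.
\end{proof}

\section{Proofs of the main theorems}

\subsection{Convergence and rate}
\begin{lemma}\label{lem:sard}
If $\nabla\cR$ is locally Lipschitz, then Lebesgue almost every $a\in\R^d$ is a regular value.
\end{lemma}
\begin{proof}
By Rademacher's theorem and the area formula \citep[Chapter 3]{eg}, a locally Lipschitz map $\Phi:\R^d\to\R^d$ is differentiable almost everywhere, and
\[
\int_A|\det D\Phi(x)|\,dx=\int_{\R^d}\#\big(A\cap\Phi^{-1}(a)\big)\,da
\]
for every measurable $A$. Take $\Phi=\nabla\cR$, and let $A$ be the set where $\Phi$ is not differentiable or $D\Phi$ is singular. The left side vanishes, so almost no $a$ has a preimage in $A$.
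\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
If $\sigma$ is invertible, then $v$ has a density, so it is almost surely a regular value by Lemma~\ref{lem:sard}. If $\cR\in C^2$ has an everywhere invertible Hessian, every value is regular. Fix an outcome for which $v$ is regular and the conclusion of Lemma~\ref{lem:growth} holds. Neither condition involves $y_0$.

Parts (a) and (b) follow from Propositions~\ref{prop:bounded} and~\ref{prop:conv}. In (c), the Hessian at $Y_\infty$ has no eigenvalue in $[0,\theta]$. Proposition~\ref{prop:rate} with $\ell_t=\sqrt{\log(2+t)}$ and Lemma~\ref{lem:growth} give
\[
\limsup_{t\to\infty}\frac{|Y_t-Y_\infty|^2}{u_t^2\log t}\le\sum_{i=1}^d4\cdot\frac T2\,|\sigma^\top\be_i|^2=2T|\sigma|^2 .
\]
If $X$ is bounded, apply Proposition~\ref{prop:rate} with $\ell=1$.
\end{proof}

\subsection{Avoidance of saddle points}
\begin{proof}[Proof of Theorem~\ref{thm:min}]
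By Lemmas~\ref{lem:growth} and~\ref{lem:OU}, $\mathbf X=(y_0,v,\Gamma w)$ almost surely lies in $E$. It is Borel measurable, since evaluations generate the Borel $\sigma$-field of $C_0$. By Theorem~\ref{thm:rate}(b), $y_0$ is safe if $\P(\mathbf X\in S)=0$ for each of the countably many trapped sets $S$. Fix one of them.

\emph{Step 1: slicing the noise.} For $G\in\cG$ put
\[
\tilde v=\E[Gv],\qquad\tilde w_t=\E[Gw_t]=\sigma h^G_t-t\tilde v,\qquad\bk_G=(0,\tilde v,\Gamma\tilde w).
\]
The path $\tilde w$ is continuous and bounded, so $\bk_G\in E$ by Lemma~\ref{lem:OU}. By linearity, $\mathbf X-G\bk_G$ is a function of $\hat W-Gh^G$, so it is independent of $G$ by Lemma~\ref{lem:CM}. Condition on $\mathbf X-G\bk_G$. Since the law of $G$ has no atoms, \eqref{eq:countable} gives $\P(\mathbf X\in S^{\bk_G})=0$.

For (a) and (b) it now suffices to prove a deterministic statement: every $\bx\in S$ with first component $y_0$ lies in $S^{\bk_G}$ for some $G\in\cG$. Suppose that $\bx$ is a counterexample, and let $H$ and $p$ be as in Proposition~\ref{prop:adjoint}.

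\emph{Step 2: exact cancellation.} Put $\bar p_t=p(U_t)$ and
\[
f(t)=u_t\sigma^\top\bar p_t .
\]
Then $|f(t)|\le Cu_te^{-\mu U_t/2}$. This bound is non-increasing and integrable, so $f$ is summable.

Fix $G\in\cG$ and let $\tilde\xi_t=(\Gamma\tilde w)(U_t)$. This function is bounded and locally absolutely continuous, with $\tilde\xi_0=0$ and $\frac d{dt}\tilde\xi=u(\sigma\dot h^G-\tilde v-\tilde\xi)$. Also $\frac d{dt}\bar p_t=u_tH(U_t)\bar p_t$. Substituting $\tau=U_t$ in \eqref{eq:constraint} for $\bk=\bk_G$ and integrating by parts, we obtain
\begin{align*}
0&=\int_0^\infty\Big(u\ip{\bar p}{\tilde v+\tilde\xi}-\ip{\tfrac d{dt}\bar p}{\tilde\xi}\Big)dt\\
&=\int_0^\infty\ip{\bar p}{u\tilde v+u\tilde\xi+\tfrac d{dt}\tilde\xi}\,dt
=\int_0^\infty\ip f{\dot h^G}\,dt .
\end{align*}
This holds for every $G\in\cG$, so $I(f)=0$ by Lemma~\ref{lem:CM}.

\emph{Step 3: proof of (a).} Lemma~\ref{lem:cancel}(a) gives $u_0\sigma^\top p(0)=0$. This is impossible, because $\sigma$ is invertible and $p(0)\ne0$.

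\emph{Step 4: proof of (b).} We have
\[
\dot f(t)=u_t^2\,\sigma^\top\Big(H(U_t)+\frac{\dot u_t}{u_t^2}1_{d\times d}\Big)\bar p_t .
\]
This function is summable, since $u$, $H$ and $\dot u/u^2$ are bounded. It can vanish at $t$ only if $-\dot u_t/u_t^2$ is an eigenvalue of $H(U_t)$. Lemma~\ref{lem:cancel}(b) gives $\dot f(0)=0$, and $H(0)=\nabla^2\cR(y_0)$. This contradicts the hypothesis on $y_0$.

For flip-flop random reshuffling we have $\dot f(2jT)=0$ for all $j$. For $\tau\ge m$, all eigenvalues of $H(\tau)$ have modulus at least $7\mu/8$. If the index is $0$, this is a contradiction for large $j$, whatever $y_0$ is.

\emph{Step 5: proof of (c).} Let $\bk_i=(\be_i,0,0)$, where $(\be_i)$ is the standard basis. Since $p(0)\ne0$, the constraint \eqref{eq:constraint} fails for at least one $\bk_i$. Thus $S=\bigcup_iS^{\bk_i}$. By \eqref{eq:countable} and Fubini's theorem, $\{y_0:(y_0,v,\zeta)\in S\}$ is a Lebesgue null set for every $(v,\zeta)$. A second application of Fubini's theorem gives $\P(\mathbf X\in S)=0$ for almost every $y_0$.
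\end{proof}

\subsection{Hölder continuous gradients}
\begin{proof}[Proof of Theorem~\ref{thm:holder}(a)]
Equation \eqref{eq:ode} has a local solution by Peano's theorem, and it is unique because $\nabla\cR$ is monotone. Let $\cR$ be $\lambda$-strongly convex, let $y=(\nabla\cR)^{-1}(v)$ be the minimizer of $F$, and put $x=z-y$. Strong convexity and $F(z+\zeta)\ge F(y)$ give
\[
F(y+\zeta)\ge F(y)-\ip{\nabla F(z+\zeta)}x+\tfrac\lambda2|x|^2 .
\]
Since $\zeta$ is bounded and $\nabla F(y)=0$, we have $F(y+\zeta)-F(y)\le C|\zeta|^{1+\alpha}$. Hence
\[
(|x|^2)'\le-\lambda|x|^2+2C|\zeta|^{1+\alpha}+2\ip x\zeta\le-\tfrac\lambda2|x|^2+C'|\zeta|^{1+\alpha}.
\]
In particular the solution is global. Regard $\rho_t=u_t\sqrt{\log(2+t)}$ as a function of $\tau$. By Lemmas~\ref{lem:growth} and~\ref{lem:OU} we have $|\zeta|=O(\rho)$, and by \eqref{eq:rho} we have $(\log\rho)'\to0$. Grönwall's inequality and l'Hôpital's rule now give $|x|^2=O(\rho^{1+\alpha})$. Therefore $|Y-y|\le|x|+|\zeta|=O(\rho^{(1+\alpha)/2})$.
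\end{proof}

For the lower bound we use the failure of Lemma~\ref{lem:sard}: a Hölder continuous gradient can map a null set onto a set of positive measure.

\begin{proof}[Proof of Theorem~\ref{thm:holder}(b)]
\emph{Step 1: the objective.} Let $K\subset[0,1]$ be the Cantor set obtained by repeatedly keeping the two outer subintervals of relative length $2^{-1/\alpha}$. Let $\nu$ be its natural probability measure and $K_\ep$ its closed $\ep$-neighbourhood. For $\ep\le1$, an interval $J$ with $\Leb(J)\ge\ep$ meets $K_{4\ep}$ in a set that is covered by $O((\Leb(J)/\ep)^\alpha)$ intervals of length $\ep$. Hence
\begin{equation}\label{eq:cover}
\Leb(K_{4\ep}\cap J)\le C\ep^{1-\alpha}\Leb(J)^\alpha .
\end{equation}
For shorter intervals $J$ this bound is trivial.

Put $\ep_k=2^{-2^k}$ and $\delta_k=\ep_k^{(1+\alpha)/2}$, so that $\delta_k\le\ep_{k-1}$ and $\delta_{k+1}=\delta_k^2$. For $k\geq1$, mollification gives smooth functions $\psi_k:\R\to[0,1]$ with
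\[
\psi_k=0\text{ on }K_{\ep_k},\qquad\psi_k=1\text{ off }K_{3\ep_k},\qquad|\psi_k'|\le C_1\ep_k^{-1},\qquad|\psi_k''|\le C_1\ep_k^{-2}.
\]
In this proof primes denote spatial derivatives. Choose $a_k\in C^2(\R)$ with $a_k(0)=a_k'(0)=0$ and $1_{K_{3\ep_k}}\le a_k''\le1_{K_{4\ep_k}}$. With $C_2=C_1+C_1^2$, define
\begin{align*}
\cR_k(x)&=C_2\ep_k^{\alpha-1}a_k(x_1)+\delta_k^2\psi_k(x_1)\sin(x_2/\delta_k),\\
\cR(x)&=|x|^2+\int_0^{x_1}\nu((-\infty,s])\,ds+\sum_{k\ge1}4^{-k}\cR_k(x).
\end{align*}

By \eqref{eq:cover}, the gradient of the first term of $\cR_k$ is bounded and $\alpha$-Hölder, uniformly in $k$. The gradient of the second term is bounded by $C\ep_k^\alpha$ and has Lipschitz constant at most $C\ep_k^{\alpha-1}$, so it is also uniformly $\alpha$-Hölder. The distribution function of $\nu$ is $\alpha$-Hölder. Thus $\cR\in C^1$, and $\nabla\cR$ is locally $\alpha$-Hölder.

If $x_1\in K_{3\ep_k}$, the Hessian $M$ of $\cR_k+x_2^2$ satisfies
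\[
M_{11}\ge C_1^2\ep_k^{\alpha-1},\qquad M_{22}\ge1,\qquad M_{12}^2\le C_1^2\ep_k^{\alpha-1}.
\]
For other $x_1$ it is diagonal with non-negative entries. So $\cR_k+x_2^2$ is convex. Since $\sum_{k\ge1}4^{-k}=1/3$, the function $\cR$ is strongly convex.

\emph{Step 2: the event.} On $K\times\R$ we have $\nabla\cR(x)=(g(x_1),2x_2)$, where
\[
g(s)=2s+\nu((-\infty,s])+C_2\sum_k4^{-k}\ep_k^{\alpha-1}a_k'(s).
\]
This is an increasing homeomorphism of $\R$ whose Stieltjes measure dominates $\nu$. Hence $\Leb(g(K))\ge1$.

The coordinates $v_1,v_2$ of $v$ are independent standard Gaussians, so $\P(v_1\in g(K))>0$. Modulo $2\pi$, the variable $v_2/(2\delta_k)$ converges in law to the uniform distribution. By Fatou's lemma, the set
\[
\mathcal K=\{k:\ |\cos(v_2/(2\delta_k))|\ge1/2\}
\]
is therefore infinite with probability at least $2/3$. Finally, let $b$ be the first coordinate of $B^0$. A Brownian bridge has local times, so the occupation measure of $b$ is almost surely absolutely continuous.

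These three properties hold together with positive probability. Fix such an outcome. The minimizer $y$ of $F$ then satisfies $y_1\in K$ and $y_2=v_2/2$. Suppose, for a contradiction, that
\[
|Y_t-y|=O(u_t^\gamma)\qquad\text{for some $y_0$ and some }\gamma>\tfrac{1+\alpha}2 .
\]
We may assume $\gamma\le1$. Choose integers $n_k$ with $u_{n_k}\sim k\ep_k$, and put $J_k=[n_k,2n_k]$. On $J_k$ the ratio $u/(k\ep_k)$ is bounded above and away from zero. Moreover $\int_{J_k}u_t\,dt\to\infty$, because $\beta<1$. Since $\ep_k$ decays doubly exponentially,
\begin{equation}\label{eq:close}
\sup_{J_k}|Y-y|=O\big((k\ep_k)^\gamma\big)=o(4^{-k}\delta_k).
\end{equation}

\emph{Step 3: the first coordinate must stay near $K$.} Write $Y=(Y^1,Y^2)$. We have
\[
\partial_2F(x)=2(x_2-y_2)+\sum_j4^{-j}\delta_j\psi_j(x_1)\cos(x_2/\delta_j).
\]
Evaluate this at $Y_t$ for $t\in J_k$ and large $k$. The terms with $j<k$ vanish, since $|Y^1_t-y_1|\le\delta_k\le\ep_j$. The terms with $j>k$ contribute at most $\delta_k^2$. By \eqref{eq:close}, uniformly on $J_k$,
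\[
\partial_2F(Y_t)=4^{-k}\delta_k\big(\psi_k(Y^1_t)\cos(y_2/\delta_k)+o(1)\big).
\]
On the other hand, $w$ is bounded, so \eqref{eq:int} and \eqref{eq:close} give
\[
\int_{J_k}u_t\,\partial_2F(Y_t)\,dt=Y^2_{n_k}-Y^2_{2n_k}+O(u_{n_k})=o(4^{-k}\delta_k).
\]
Along $\mathcal K$, the two displays yield $\int_{J_k}u_t\psi_k(Y^1_t)\,dt=o(\int_{J_k}u_t\,dt)$. Therefore
\begin{equation}\label{eq:near}
\frac1{n_k}\int_{J_k}\psi_k(Y^1_t)\,dt\to0,\qquad k\to\infty,\ k\in\mathcal K .
\end{equation}

\emph{Step 4: the noise prevents this.} We have $|\dot u|=O(u^2)$ and $|\nabla F(Y)|=O(u^{\alpha\gamma})$. Hence, uniformly over integers $n\in[n_k,2n_k)$ and $s\in[0,1]$,
\[
Y^1_{n+s}=Y^1_n+u_nb_s+O(u_n^{1+\alpha\gamma})=Y^1_n+u_nb_s+o(\ep_k).
\]
For large $k$, the inequality $\psi_k(Y^1_{n+s})<1$ thus implies that $b_s$ lies in
\[
A_n=\{a\in\R:\ |a|\le\sup|b|,\ Y^1_n+u_na\in K_{4\ep_k}\}.
\]
By \eqref{eq:cover}, $\Leb(A_n)=O((\ep_k/u_n)^{1-\alpha})=O(k^{\alpha-1})$. The occupation measure of $b$ is finite and absolutely continuous. So the time that $b$ spends in $A_n$ tends to $0$ as $k\to\infty$, uniformly in $n$. The average in \eqref{eq:near} therefore tends to $1$, a contradiction.
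\end{proof}

\subsection{Lower bounds for random reshuffling}
\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Choose a unit vector $\be$ with $|\sigma^\top\be|=\|\sigma\|$. Put $t_j=(j+\frac12)T$ and $Z_j=\ip\be{\int_{jT}^{t_j}u_s\,dw_s}$. The $Z_j$ are independent centred Gaussians, and the Cauchy--Schwarz inequality gives
\[
\Var Z_j=\|\sigma\|^2\bigg(\int_{jT}^{t_j}u_s^2\,ds-\frac1T\Big(\int_{jT}^{t_j}u_s\,ds\Big)^2\bigg)\ge\frac T4\|\sigma\|^2u_{t_j}^2 .
\]
By the second Borel--Cantelli lemma,
\begin{equation}\label{eq:Z}
\limsup_{j\to\infty}\frac{|Z_j|}{u_{t_j}\sqrt{\log j}}\ge\sqrt{T/2}\,\|\sigma\|\quad\text{a.s.}
\end{equation}
Moreover, \eqref{eq:int} implies
\begin{equation}\label{eq:ZY}
|Z_j|\le|Y_{t_j}-Y_{jT}|+\int_{jT}^{t_j}u_s|\nabla F(Y_s)|\,ds .
\end{equation}

(a) On the event that $Y$ converges, $(Z_j)$ is bounded by \eqref{eq:ZY}. So \eqref{eq:Z} forces $u_t\to0$, and then \eqref{eq:ZY} gives $Z_j\to0$ on this event. Let $G$ be a standard Gaussian. By the second Borel--Cantelli lemma and the variance bound, $\sum_j\P(u_{t_j}|G|>\ep)<\infty$ for every $\ep>0$. The terms of this series are non-increasing, hence $o(1/j)$. Since $\log\P(|G|>x)\sim-x^2/2$, we obtain $\limsup_ju_{t_j}^2\log j\le\ep^2/2$. As $\ep$ is arbitrary and $u$ is monotone, $u_t\sqrt{\log t}\to0$.

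(b) Here $\dot u/u\to0$, so $u_{jT}\sim u_{t_j}$. The integral in \eqref{eq:ZY} is $o(u_{t_j})$, because $\nabla F(Y_s)\to0$. By \eqref{eq:ZY}, the left side of \eqref{eq:Z} is therefore at most twice the left side of \eqref{eq:rate}.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Benaïm(1999)]{benaim}
M.~Benaïm. Dynamics of stochastic approximation algorithms. In \emph{Séminaire de Probabilités XXXIII}, Lecture Notes in Mathematics 1709, pages 1--68. Springer, 1999.

\bibitem[Beneventano(2023)]{beneventano}
P.~Beneventano. On the trajectories of SGD without replacement. arXiv:2312.16143, 2023.

\bibitem[Bouleau and Hirsch(1991)]{bh}
N.~Bouleau and F.~Hirsch. \emph{Dirichlet Forms and Analysis on Wiener Space}. De Gruyter, 1991.

\bibitem[Brandière and Duflo(1996)]{bd}
O.~Brandière and M.~Duflo. Les algorithmes stochastiques contournent-ils les pièges? \emph{Annales de l'I.H.P. Probabilités et statistiques}, 32(3):395--427, 1996.

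\bibitem[Coppel(1978)]{coppel}
W.~A. Coppel. \emph{Dichotomies in Stability Theory}. Lecture Notes in Mathematics 629. Springer, 1978.

\bibitem[Davis et~al.(2021)]{ddj}
D.~Davis, D.~Drusvyatskiy, and L.~Jiang. Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization. arXiv:2108.11832, 2021.

\bibitem[Evans and Gariepy(2015)]{eg}
L.~C. Evans and R.~F. Gariepy. \emph{Measure Theory and Fine Properties of Functions}. CRC Press, revised edition, 2015.

\bibitem[Gürbüzbalaban et~al.(2021)]{gop}
M.~Gürbüzbalaban, A.~Ozdaglar, and P.~A. Parrilo. Why random reshuffling beats stochastic gradient descent. \emph{Mathematical Programming}, 186:49--84, 2021.

\bibitem[Lee et~al.(2016)]{lee}
J.~D. Lee, M.~Simchowitz, M.~I. Jordan, and B.~Recht. Gradient descent converges to minimizers. arXiv:1602.04915, 2016.

\bibitem[Li(2026)]{li26}
J.~Li. Centered permutation prefixes for SGD with random reshuffling: Sharp rates, Hölder geometry, and composite proximal extensions. arXiv:2609.04578, 2026.

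\bibitem[Li et~al.(2019)]{litaie}
Q.~Li, C.~Tai, and W.~E. Stochastic modified equations and dynamics of stochastic gradient algorithms I: Mathematical foundations. \emph{Journal of Machine Learning Research}, 20:1474--1520, 2019.

\bibitem[Li et~al.(2023)]{lmq}
X.~Li, A.~Milzarek, and J.~Qiu. Convergence of random reshuffling under the Kurdyka--Łojasiewicz inequality. \emph{SIAM Journal on Optimization}, 33(2):1092--1120, 2023.

\bibitem[Mandt et~al.(2015)]{mandt}
S.~Mandt, M.~D. Hoffman, and D.~M. Blei. Continuous-time limit of stochastic gradient descent revisited. In \emph{8th Workshop on Optimization for Machine Learning}, 2015.

\bibitem[Pemantle(1990)]{pemantle}
R.~Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. \emph{Annals of Probability}, 18(2):698--712, 1990.

\bibitem[Perko(2025a)]{perko}
S.~Perko. Towards continuous-time approximations for stochastic gradient descent without replacement. arXiv:2512.04703, 2025.

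\bibitem[Perko(2025b)]{perkothesis}
S.~Perko. Modified equations for stochastic optimization. arXiv:2511.20322, 2025.

\bibitem[Qiu et~al.(2026)]{qiu}
J.~Qiu, B.~Ma, A.~Milzarek, and J.~Zhang. Stochastic saddle avoidance beyond unit excitation and smoothness: A pathwise Lyapunov--Perron framework. arXiv:2608.03001, 2026.

\end{thebibliography}

\end{document}
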